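\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\rank}[1]{\mathrm{Rank}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thr}{\mathcal{R}_s}

\begin{document}

\title{An Exact Rank Test for Stabilizing Discrete-Time Linear Systems by Continuous Sparse Dynamic Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the system $x_{k+1}=Dx_k+Hu_k$, with $N$ states, can be stabilized by a continuous time-invariant controller that activates at most $s\geq1$ inputs at a time. The controller may have a finite-dimensional memory, which must be stabilized together with the plant. We prove that such a controller exists if and only if $(D,H)$ is stabilizable and $N\leq ps+\rank{D^p-I}$ for $p=1,\ldots,N$. Thus, the only obstructions created by sparsity are resonances at roots of unity, and they can be detected in polynomial time. When the test holds, the controller can be chosen Lipschitz and globally exponentially stabilizing. Memory is unnecessary if the spectral radius of $D$ is at most one, and it can always be traded for three additional active inputs. In particular, three active inputs suffice for memoryless stabilization of every stabilizable system with no eigenvalue on the unit circle. The same test characterizes local exponential stabilizability of continuously differentiable nonlinear systems by locally Lipschitz sparse controllers with memory.
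\end{abstract}

\begin{IEEEkeywords}
Linear dynamical systems, sparsity, continuous feedback, stabilizability, PBH test, Brockett's condition.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
Limits on bandwidth and energy often allow only a few actuators of a networked system to be used at once. Joseph and Murthy~\cite{JM} showed that this restriction costs little controllability if the active set can change with time. A controllable system with $N$ states and transfer matrix $D$ remains controllable with $s\geq1$ active inputs per step exactly when $N\leq s+\rank{D}$. By contrast, finding the smallest \emph{fixed} set of inputs that gives controllability is NP-hard~\cite{Olshevsky}.

That result concerns input sequences. To regulate a plant, one needs a feedback law that produces them. Without sparsity, linear feedback does this. With sparsity, a linear time-invariant controller can only ever use $s$ actuators, so the benefit of a changing support disappears. There are two familiar ways to recover it:
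\begin{itemize}
\item The actuators can take turns according to a clock. This makes the controller time-varying.
\item The controller can select the most useful actuators at the current state. Such a rule is typically discontinuous where actuators tie.
\end{itemize}
This paper asks when neither device is needed. The difficulty is that a continuous controller using its whole budget must turn one input down to zero before it turns on another. It must therefore pass through states in which it is undecided, and no trajectory may be trapped among them.

\subsection{Related Literature}
\subsubsection{Sparse controllability and scheduling}
Stabilizability by sparse input sequences is characterized in~\cite{SJM}. Schedules with controllability or energy guarantees are designed in~\cite{SOJ,KSJM,BJT}, and~\cite{Survey} is a recent survey. These works do not require the inputs to come from a continuous time-invariant law.

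\subsubsection{Minimal input selection}
The choice of a fixed support is studied in~\cite{Olshevsky,BJ}. We show in Section~\ref{sec:main} that exponential stabilization by a \emph{differentiable} sparse controller reduces to a fixed support.

\subsubsection{Sparse feedback}
In continuous time, Caponigro \emph{et al.}~\cite{CFPT} stabilize alignment models by a discontinuous sparse law, implemented by sampling. The discontinuities are handled in~\cite{CPRT} by time variation, sampling, or hysteresis, and round-robin scheduling is analyzed in~\cite{MSC}. Our controllers use neither a time signal nor a discrete state.

\subsubsection{Topological obstructions}
Brockett's theorem~\cite{Brockett} and its refinements~\cite{Coron,JSJ} give necessary conditions for continuous stabilization; see~\cite{LB} for discrete time. They are not sufficient in general. Our necessity proof is Brockett's argument applied to every iterate of the closed loop. The main work is to show that, for sparse linear systems, the resulting conditions are sufficient.

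\subsubsection{Tools used in the proofs}
We use the marker theorem of Gutman~\cite{Gutman}, which builds on the towers of Bonatti and Crovisier~\cite{BC}. Our general position argument near periodic points is modeled on delay embedding theory~\cite{SYC}. We also borrow damping control~\cite{JQ}, low-gain design~\cite{Lin}, and the reduction to single-input blocks~\cite{Wonham}.

\subsection{Our Contributions}
We address three questions:
\begin{enumerate}[label=Q\arabic*]
\item How many simultaneously active inputs does a continuous time-invariant stabilizer need?
\item Does the answer extend to nonlinear plants?
\item How much does it change if memory is forbidden?
\end{enumerate}
Our answers are as follows.
\begin{enumerate}
\item For a stabilizable plant and controllers with memory, the smallest admissible $s\geq1$ is
\begin{equation}\label{eq:sstar}
s^*=\max\left\{1,\ \max_{p\in[N]}\left\lceil\frac{N-\rank{D^p-I}}{p}\right\rceil\right\}.
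\end{equation}
It is attained by a Lipschitz, globally exponentially stabilizing controller (Theorem~\ref{thm:main}).
\item For a $C^1$ plant, the test applied to the linearization decides local exponential stabilizability by locally Lipschitz sparse controllers with memory (Corollary~\ref{cor:nonlinear}).
\item Without memory, the smallest admissible $s\geq1$ for a stabilizable linear plant lies between $s^*$ and $s^*+3$. It equals $s^*$ if $D$ has spectral radius at most one (Theorem~\ref{thm:static}), and it can exceed $s^*$ otherwise (Example~\ref{ex:memory}).
\end{enumerate}

\textbf{Notation:} We write $[n]=\{1,\ldots,n\}$ and $t_+=\max\{t,0\}$. The Euclidean norm is $\|\cdot\|$, the number of nonzero entries is $\|\cdot\|_0$, and $H_j$ is column $j$ of $H$. ``Lipschitz'' means globally Lipschitz. A map $F$ is \emph{globally exponentially stable} (GES) if $\|F^k(x)\|\leq C\rho^k\|x\|$ for all $x$ and $k\geq0$, with constants $C\geq1$ and $0<\rho<1$.

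\section{System Model}
The plant is that of~\cite{JM}:
\begin{equation}\label{eq:sys}
x_{k+1}=Dx_k+Hu_k,\qquad D\in\R^{N\times N},\ H\in\R^{N\times L}.
\end{equation}
Throughout, $s\geq1$ is an integer.

\begin{defn}[Sparse controller]
An $s$-sparse controller is a pair of continuous maps $(\kappa,g)$ on $\R^N\times\R^{n_z}$, for some $n_z\geq0$, acting by
\begin{equation}
u_k=\kappa(x_k,z_k),\qquad z_{k+1}=g(x_k,z_k),
\end{equation}
such that both maps vanish at the origin and $\|\kappa(x,z)\|_0\leq s$ for all $(x,z)$. It is memoryless if $n_z=0$.
\end{defn}

Stability always refers to the origin of the closed-loop map
\begin{equation}\label{eq:closed}
F(x,z)=\big(Dx+H\kappa(x,z),\,g(x,z)\big).
\end{equation}
In particular, the designer does not choose the initial memory, so a running clock cannot be preloaded into it. Recall that $(D,H)$ is \emph{stabilizable} if $\rank{[\lambda I-D\ \ H]}=N$ for all $\lambda\in\C$ with $|\lambda|\geq1$.

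\section{Necessary and Sufficient Conditions for Continuous Sparse Stabilization}\label{sec:main}
We begin with Q1. A stable closed loop should be able to balance a small $p$-periodic disturbance by a $p$-periodic motion. Over one period, the choice of state supplies $\rank{D^p-I}$ degrees of freedom for this purpose, and the inputs supply at most $ps$. The following theorem says that this count is the only restriction.

\begin{theorem}\label{thm:main}
For the system \eqref{eq:sys} and $s\geq1$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Some $s$-sparse controller makes the origin locally asymptotically stable.
\item Some Lipschitz $s$-sparse controller makes the closed loop GES.
\item The pair $(D,H)$ is stabilizable, and
\begin{equation}\label{eq:test}
N\leq ps+\rank{D^p-I}\quad\text{for all }p\in[N].
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
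See Appendix~\ref{app:main}.
\end{proof}

The inequalities \eqref{eq:test} say that $s\geq s^*$, and they hold automatically for $p>N$. We add a few remarks.
\begin{itemize}
\item As in~\cite{JM}, the test splits into a classical condition that does not involve $s$ and inequalities that do not involve $H$. The latter take $N$ rank computations.
\item If no eigenvalue of $D$ is a root of unity, then $s^*=1$, however many unstable modes there are.
\item The controller in (b) is input-to-state stable with respect to process and measurement noise, by Lemma~\ref{lem:robust}. Its output remains $s$-sparse in the presence of noise.
\item ``Lipschitz'' cannot be replaced by ``differentiable'' in (b). Suppose the controller is differentiable at the origin. Every vector in the range of $\kappa'(0)$ is a limit of $s$-sparse vectors, so $\kappa'(0)$ has at most $s$ nonzero rows. Also, GES gives $\|F'(0)^k\|\leq C\rho^k$. Hence the plant is stabilizable with a fixed set of $s$ actuators.
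\end{itemize}

\subsection{Nonlinear Plants}
The next result answers Q2.

\begin{cor}\label{cor:nonlinear}
Let $x_{k+1}=f(x_k,u_k)$, where $f$ is $C^1$ and $f(0,0)=0$, and let $(D,H)$ be its linearization at the origin. A locally Lipschitz $s$-sparse controller that makes the origin locally exponentially stable exists if and only if $(D,H)$ satisfies Theorem~\ref{thm:main}(c).
\end{cor}
\begin{proof}
If (c) holds, use the controller from (b). The two closed-loop maps differ by $o(\|(x,z)\|)$, so Lemma~\ref{lem:robust} gives local exponential stability.

Conversely, let $(\kappa,g)$ be such a controller. As $\delta\to0$, the maps $\delta^{-1}(\kappa,g)(\delta\,\cdot)$ have a common Lipschitz constant on balls of radius tending to infinity. A subsequence converges locally uniformly, and the limit is an $s$-sparse controller. The rescaled closed-loop maps converge to the closed loop of this limit with $(D,H)$. The exponential bound is invariant under rescaling and passes to the limit at each fixed time. Thus (b) holds.
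\end{proof}

\subsection{Illustrative Examples}
\begin{exam}
Let $D=\lambda I$ and $H=I$, with $\lambda$ real and $|\lambda|\geq1$. A linear time-invariant controller needs all $N$ inputs, whereas a clocked controller needs one at a time. For continuous time-invariant controllers, $s^*=N$ if $\lambda=1$, $s^*=\lceil N/2\rceil$ if $\lambda=-1$, and $s^*=1$ if $|\lambda|>1$.
\end{exam}

\begin{exam}
Take $m$ uncoupled planar oscillators, each with its own actuator and each rotating by the angle $2\pi\alpha$, where $0<\alpha<1/2$. If $\alpha$ is rational with reduced denominator $p$, then $s^*=\lceil2m/p\rceil$. If $\alpha$ is irrational, then $s^*=1$. Both $D$ and $D-I$ are invertible, so neither the inequality of~\cite{JM} nor Brockett's one-step condition detects this threshold.
\end{exam}

\section{Memoryless Controllers}\label{sec:static}
We now turn to Q3. By Theorem~\ref{thm:main}, $s\geq s^*$ remains necessary.

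\begin{theorem}\label{thm:static}
Let $(D,H)$ be stabilizable. A memoryless Lipschitz $s$-sparse controller with a GES closed loop exists in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $D$ has spectral radius at most one, and $s\geq s^*$;
\item $D$ has no eigenvalue on the unit circle, and $s\geq3$;
\item $s\geq s^*+3$.
\end{enumerate}
In case (a), for any $\delta>0$, the controller can be chosen so that $\sup_k\|u_k\|\leq\delta\|x_0\|$ along all trajectories.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:static}.
\end{proof}

In case (a), any prescribed amplitude limit can therefore be met on any bounded set of initial states. Amplitude limits were raised as a direction for further work in~\cite{JM}. The next example shows that the spectral assumption in (a) cannot be dropped.

\begin{exam}\label{ex:memory}
Let $D=\mathrm{diag}(1,2)$ and $H=I$, so that $s^*=1$. No memoryless $1$-sparse controller makes the origin locally asymptotically stable.
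\end{exam}
\begin{proof}
Suppose that $\kappa=(\kappa_1,\kappa_2)$ does. By \eqref{eq:degree} below, $F-\mathrm{id}=(\kappa_1,x_2+\kappa_2)$ has degree one on every disc of small radius $r$ about the origin. Evaluate the degree at $(\delta,0)$, where $\delta>0$ is small and differs from $\kappa_1(\pm r,0)$.

If $(\kappa_1,x_2+t\kappa_2)=(\delta,0)$ with $t\in[0,1]$, then $\kappa_2=0$ by sparsity, and so $x_2=0$. This cannot occur on the boundary circle. The degree is therefore that of $(\kappa_1,x_2)$, namely
\[
\tfrac12\big[\mathrm{sgn}(\kappa_1(r,0)-\delta)-\mathrm{sgn}(\kappa_1(-r,0)-\delta)\big].
\]
Hence $\kappa_1(r,0)>0$ and $\kappa_2(r,0)=0$ for all small $r>0$. Trajectories on this half-axis move away from the origin, a contradiction.
\end{proof}

\section{Conclusions}
A stabilizable discrete-time linear system admits a continuous time-invariant sparse stabilizer with memory exactly when it passes one rank inequality for each period. Forbidding memory costs nothing if the spectral radius is at most one, and at most three active inputs otherwise. We have not determined the exact memoryless threshold in the latter case. Our results also concern existence only: the constructions do not achieve a prescribed decay rate, and their transients may be large.

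\appendices

\section{Auxiliary Results}\label{app:aux}
For $v\in\R^L$, let $t(v)$ be the $(s+1)$th largest of the numbers $|v_j|$, with $t(v)=0$ if $s\geq L$. Define
\[
\thr(v)_j=\mathrm{sgn}(v_j)\,(|v_j|-t(v))_+ .
\]
This map is Lipschitz and positively homogeneous. Its values are $s$-sparse, and it fixes every $s$-sparse vector.

\begin{lemma}\label{lem:robust}
If $F$ is Lipschitz and GES, there are a function $V$ and constants $C$ and $\rho<1$ such that $\|x\|\leq V(x)\leq C\|x\|$ and
\[
V(F(x)+d)\leq\rho V(x)+C\|d\|.
\]
Consequently, exponential decay survives perturbations with $\|d_k\|/\|x_k\|$ uniformly small, and also exponentially decaying perturbations.
\end{lemma}
\begin{proof}
Choose $T$ with $\|F^T(x)\|\leq\|x\|/2$ for all $x$, and put $\rho=2^{-1/T}$. The function $V(x)=\sum_{i=0}^{T-1}\rho^{-i}\|F^i(x)\|$ is Lipschitz and satisfies $V\circ F\leq\rho V$.
\end{proof}

The next lemma uses the schedule of~\cite[Appendix A]{JM}.

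\begin{lemma}\label{lem:schedule}
Let $(D,H)$ be controllable with $D$ invertible, and let $P=NL$. There are indices $j_1,\ldots,j_P$ such that the vectors $D^{-i}H_{j_i}$ span $\R^N$. There are also matrices $K_i$, each with at most one nonzero row, such that $(D+HK_P)\cdots(D+HK_1)=0$.
\end{lemma}
\begin{proof}
Use each actuator for $N$ consecutive steps. Any $N$ consecutive powers of $D$, applied to $H_j$, span the smallest $D$-invariant subspace containing $H_j$. This proves the first claim.

Let $\mathcal N_i$ be the subspace of states that the actuators $j_i,\ldots,j_P$, used in this order, can steer to zero. Then $\mathcal N_1=\R^N$ and $\mathcal N_{P+1}=\{0\}$. Choose $K_i$, supported on row $j_i$, so that $D+HK_i$ maps a basis of $\mathcal N_i$ into $\mathcal N_{i+1}$.
\end{proof}

We use the following theorem of Gutman~\cite[Theorem 6.1]{Gutman}. \emph{Let $\Phi$ be a homeomorphism without periodic points of a finite-dimensional compact metric space $X$. For every $n$, there is an open set $\mathcal U$ with $\mathcal U\cap\Phi^i\mathcal U=\emptyset$ for $i\in[n]$ and $\bigcup_{i\in\Z}\Phi^i\mathcal U=X$.}

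\begin{lemma}[Markers]\label{lem:marker}
In this setting, there are a Lipschitz function $\psi:X\to[0,1]$, an integer $T$, and $\eta>0$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\psi=0$ within distance $\eta$ of any point outside $\mathcal U$;
\item for every $\omega\in X$, there is $0\leq i<T$ such that $\psi=1$ within distance $\eta$ of $\Phi^i\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
By compactness, $X=\bigcup_{0\leq i<T}\Phi^{-i}\mathcal U$ for some $T$. Let $\delta(\omega)=\mathrm{dist}(\omega,X\setminus\mathcal U)$. The continuous function $\max_{0\leq i<T}\delta(\Phi^i\omega)$ has a positive minimum, say $4\eta$. Take $\psi=\min\{1,(\delta/\eta-2)_+\}$.
\end{proof}

\emph{Reduction used in all constructions.} Split the state according to the eigenvalues inside, on, and outside the unit circle. The first part can be ignored, because it decays exponentially whenever the input does. We may thus assume that $(D,H)$ is controllable and
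\begin{equation}\label{eq:split}
D=\begin{bmatrix}D_c&0\\0&D_u\end{bmatrix},\quad
H=\begin{bmatrix}H_c\\H_u\end{bmatrix},\quad
x=\begin{bmatrix}y\\w\end{bmatrix},
\end{equation}
where the eigenvalues of $D_c$ lie on the unit circle and those of $D_u$ lie outside it. This does not change $\dim\ker(D^p-I)$.

\section{Modes on the Unit Circle}\label{app:circle}
The inequalities \eqref{eq:test} enter the constructions through the following lemma. It gives a continuous sparse damping law that acts somewhere along every free orbit.

\begin{lemma}\label{lem:damping}
Let $U$ be an orthogonal map of an $m$-dimensional Euclidean space $Y$, and let $G:\R^L\to Y$ be linear. Suppose that $(U,G)$ is controllable and $\dim\ker(U^p-I)\leq ps$ for all $p\geq1$. Put $T_0=m^2$. There is a Lipschitz, positively homogeneous map $\sigma:Y\to\R^L$ with $s$-sparse values such that, for all $\phi\in Y$,
\[
\langle\phi,G\sigma(\phi)\rangle\geq0,\qquad
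\sum_{t=0}^{T_0-1}\langle U^t\phi,G\sigma(U^t\phi)\rangle\geq\|\phi\|^2 .
\]
\end{lemma}
\begin{proof}
Since $U\tran=U^{-1}$, the pair $(U\tran,G)$ is controllable. Hence, for $\phi\neq0$, the sequence $G\tran U^t\phi$ cannot vanish at $m$ consecutive times.

\emph{Step 1: A dimension bound.} For $p\geq1$ and $A\subseteq\Z/p\Z$, let
\[
Z_A=\{\phi: U^p\phi=\phi,\ G\tran U^t\phi=0\text{ for all }t\notin A\}.
\]
We claim that
\begin{equation}\label{eq:dim}
\dim Z_A\leq s|A|.
\end{equation}
We have $Z_{A\cap B}=Z_A\cap Z_B$ and $Z_{A\cup B}\supseteq Z_A+Z_B$. Thus $h(A)=\dim Z_A-s|A|$ is supermodular, and a union of maximizers of $h$ is a maximizer. Since $UZ_A=Z_{A-1}$, the largest maximizer is invariant under cyclic shifts. It is therefore $\emptyset$ or $\Z/p\Z$. Now $h(\emptyset)=0$, and $h(\Z/p\Z)\leq0$ by hypothesis. This proves \eqref{eq:dim}.

\emph{Step 2: Candidate laws.} Let $\mathcal P$ be the space of $L$-tuples of polynomials of degree at most $T_0$ on $Y$. For $\pi\in\mathcal P$, set
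\[
v_j(\phi)=e^{\pi_j(\phi/\|\phi\|)}\langle G_j,\phi\rangle,\qquad \sigma(\phi)=\thr(v(\phi)),
\]
with $v(0)=0$. This $\sigma$ is Lipschitz, positively homogeneous, and $s$-sparse. Moreover, $\langle\phi,G\sigma(\phi)\rangle\geq0$, with equality only if $\sigma(\phi)=0$. In that event, either $G\tran\phi=0$, or $s+1$ of the numbers $|v_j(\phi)|$ are equal and positive.

Call $\pi$ \emph{bad} if some unit vector $\phi$ has $\sigma(U^t\phi)=0$ for all $0\leq t<T_0$. If $\pi$ is not bad, compactness of the sphere shows that a positive multiple of $\sigma$ satisfies the lemma.

\emph{Step 3: Bad parameters have measure zero.} Let $\phi$ witness that $\pi$ is bad. There are two cases.
\begin{itemize}
\item The points $U^t\phi$, $0\leq t<T_0$, are distinct. Let $A$ be the set of these $t$ with $G\tran U^t\phi\neq0$, and let $Z=Y$. Here $|A|\geq m$.
\item The vector $\phi$ has least period $p<T_0$. Let $A$ be the set of residues $t$ modulo $p$ with $G\tran U^t\phi\neq0$, and let $Z=Z_A$.
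\end{itemize}
In both cases $\phi\in Z$, $\dim Z\leq s|A|$, and the points $U^t\phi$, $t\in A$, are distinct. For each $t\in A$, there is a set $S_t\subseteq[L]$ of size $s+1$ such that the numbers
\begin{equation}\label{eq:tie}
\pi_j(U^t\phi)+\log|\langle G_j,U^t\phi\rangle|,\qquad j\in S_t,
\end{equation}
are finite and equal.

There are finitely many possible data $(Z,A,(S_t))$; fix one. Let $\Omega$ be the relatively open subset of the unit sphere of $Z$ on which the points $U^t\phi$, $t\in A$, are distinct and the numbers \eqref{eq:tie} are finite. The ties impose $s|A|$ smooth equations on $\Omega\times\mathcal P$. Their derivative with respect to $\pi$ is surjective, because polynomials of degree at most $T_0$ interpolate arbitrary values at $|A|\leq T_0$ distinct points. The solutions thus form a manifold of dimension
\[
\dim\mathcal P+\dim Z-1-s|A|<\dim\mathcal P .
\]
Its projection to $\mathcal P$ has measure zero.
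\end{proof}

We next handle Jordan blocks, assuming $s\geq s^*$. By the real Jordan form, we can choose coordinates in which $D_c=U(I+J)$, where $U$ is orthogonal, $J$ is nilpotent, and $UJ=JU$. In these coordinates the space is an orthogonal sum $Y_0\oplus Y_1\oplus\cdots$, with $UY_i=Y_i$ and $JY_i=Y_{i+1}$.

Let $\Pi$ be the orthogonal projection onto $Y_0$, and put $G=\Pi H_c$. Since $\Pi D_c=U\Pi$, the pair $(U|_{Y_0},G)$ is controllable. The dimension of $Y_0\cap\ker(U^p-I)$ is the number of complex Jordan blocks of $D$ with $\lambda^p=1$. This equals $\dim\ker(D^p-I)\leq ps$. Let $\sigma$ and $T_0$ be given by Lemma~\ref{lem:damping}.

For $0<\eps\leq1$, multiply the $Y_i$-component of the state by $\eps^i$, and again call the result $y$. The matrices become
\[
D_\eps=U(I+\eps J),\qquad H_\eps=G+O(\eps).
\]
The pair $(J,\Pi)$ is controllable, so the Riccati equation
\[
J\tran Q+QJ-Q\Pi Q+I=0
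\]
has a unique positive definite solution $Q$. By uniqueness, $U\tran QU=Q$.

\begin{lemma}\label{lem:gated}
Fix an integer $W\geq T_0$, and put $f_\eps(y)=-\eps W\sigma(U\Pi Qy)$. Let $\chi_k\in[0,1]$ be such that any $W$ consecutive times contain $T_0$ consecutive times with $\chi_k=1$. For all small $\eps$, the solutions of
\[
y_{k+1}=D_\eps y_k+\chi_kH_\eps f_\eps(y_k)
\]
satisfy $\|y_k\|\leq C(1-c\eps)^k\|y_0\|$. The constants $C,c>0$ are independent of $\eps$. They and the admissible range of $\eps$ are independent of $(\chi_k)$.
\end{lemma}
\begin{proof}
Let $V_k=y_k\tran Qy_k$ and $\phi_k=\Pi Qy_k$. The Riccati equation gives
\begin{multline*}
V_{k+1}-V_k=\eps\big(\|\phi_k\|^2-\|y_k\|^2\big)\\
-2\eps W\chi_k\langle U\phi_k,G\sigma(U\phi_k)\rangle+O(\eps^2)\|y_k\|^2 .
\end{multline*}
For $0\leq j\leq W$, the vectors $y_{k+j}$ and $\phi_{k+j}$ differ from $U^jy_k$ and $U^j\phi_k$ by $O(\eps)\|y_k\|$. Sum over $W$ steps and apply Lemma~\ref{lem:damping}:
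\[
V_{k+W}-V_k\leq-\eps W\big(\|\phi_k\|^2+\|y_k\|^2\big)+O(\eps^2)\|y_k\|^2 .
\]
The claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Clearly (b) implies (a). We first prove that (a) implies (c). To prove that (c) implies (b), we then proceed in three steps: we find an aperiodic timing signal that contraction of the state does not disturb, we build a controller around it, and we prove stability.

\subsection{Necessity}
Assume (a). If $v\tran D=\lambda v\tran$ and $v\tran H=0$ with $v\neq0$, then $v\tran x_k=\lambda^kv\tran x_0$. Hence $|\lambda|<1$, and $(D,H)$ is stabilizable.

Let $\mathcal B$ be a small closed ball about the origin, contained in the basin of attraction of \eqref{eq:closed}. Then
\begin{equation}\label{eq:degree}
\deg(\mathrm{id}-F^p,\mathcal B,0)=1\qquad\text{for all }p\geq1 .
\end{equation}
This classical fact follows from the mod-$q$ theorem~\cite{ZK,Steinlein}: if $q$ is prime and a fixed point of a continuous map $E$ is isolated among the fixed points of $E^q$, then its indices for $E$ and $E^q$ are congruent modulo $q$. Take $E=F^p$. The origin is the only periodic point in $\mathcal B$, and attraction is uniform on $\mathcal B$. For every large prime $q$, the map $E^q$ therefore sends $\mathcal B$ into its interior, and so has index one. This gives \eqref{eq:degree}.

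By \eqref{eq:degree}, the range of $\mathrm{id}-F^p$ contains a neighborhood of the origin. The plant component of a point in this range has the form
\[
(I-D^p)x-\sum_{t=0}^{p-1}D^{p-1-t}Hu_t,\qquad\|u_t\|_0\leq s .
\]
Such vectors lie in finitely many subspaces, each of dimension at most $\rank{D^p-I}+ps$. One of them must be $\R^N$, which proves \eqref{eq:test}.

\subsection{The Timing Signal}
Assume (c). We use \eqref{eq:split}, with $y$ scaled as in Appendix~\ref{app:circle}. If $w$ is absent, Lemma~\ref{lem:gated} with $\chi_k=1$ proves (b). If $y$ is absent, omit all terms involving it below and put $T_0=1$.

Let $n_u=\dim w$ and $\mu=-1+\mathrm i\beta$, with $\beta\in\R$. On $\C^{n_u}\setminus\{0\}$, define
\[
\omega(\xi)=e^{\mu\log\|\xi\|}\,\xi .
\]
This map takes values in the unit sphere $X$, and its derivative is $O(1/\|\xi\|)$. The map $\Phi(\zeta)=\omega(D_u\zeta)$ is a diffeomorphism of $X$, and
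\begin{equation}\label{eq:clock}
\omega(e^{\mu\theta}D_u\xi)=\Phi(\omega(\xi))\qquad\text{for every }\theta\in\R .
\end{equation}
Thus, shrinking $\xi$ by the factor $e^{\mu\theta}$ has no effect on the motion of $\omega(\xi)$.

If $\Phi^p(\zeta)=\zeta$, then $D_u^p\zeta=e^{-\mu t}\zeta$ for some real $t$. It follows that $p(\arg\lambda+\beta\log|\lambda|)\in2\pi\Z$ for an eigenvalue $\lambda$ of $D_u$. Since $\log|\lambda|\neq0$, only countably many $\beta$ allow this for some $p$. Fix any other $\beta$, so that $\Phi$ has no periodic points.

Take $P$ from Lemma~\ref{lem:schedule}, and put $W=2T_0+P$ and $n=W+P$. Let $\mathcal U,\psi,T,\eta$ be given by Lemma~\ref{lem:marker} for this $n$. Put $T_1=\max\{n,T+2P\}$ and $\Lambda=2\max\{\|D_u\|,\|D_u^{-1}\|\}$. Choose $\bar\theta>0$ so that
\begin{equation}\label{eq:theta}
\Lambda^{T_1}\exp\big(-\bar\theta/(2\Lambda^P)\big)\leq\tfrac12 .
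\end{equation}
None of these choices depends on $\eps$, which is chosen last.

\subsection{The Controller}
By Lemma~\ref{lem:schedule}, there are matrices $M_1,\ldots,M_P\in\R^{L\times n_u}$, each with at most one nonzero row, such that $\sum_{i=1}^PD^{-i}HM_id=(0,d)$ for all $d$. Put
\[
E_j=\sum_{i=j}^PD^{j-1-i}HM_i .
\]
Then $E_1d=(0,d)$, $E_{P+1}=0$, and $DE_j=HM_j+E_{j+1}$.

A correction $d_k\in\R^{n_u}$, ordered at time $k$, will be executed over the next $P$ steps. The memory consists of a vector $w'_k\in\R^{n_u}$ and shift registers. The registers hold the last $P$ corrections, the last $2P$ values of a scalar $r$, and the last $P$ values of a scalar $q$. Their arbitrary initial contents are indexed by negative times.

At time $k$, the controller first adds the pending corrections to the state and forms a request $r_k$:
\begin{align*}
\hat x_k&=(\hat y_k,\hat w_k)=x_k+\textstyle\sum_{j=1}^PE_jd_{k-j},\\
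\xi_k&=\hat w_k+\mathrm iw'_k,\qquad r_k=\|\xi_k\|\,\psi(\omega(\xi_k)).
\end{align*}
It grants a past request only if that request dominates its neighbors:
\begin{align*}
q_k&=r_{k-P}-\max_{0\leq j\leq2P,\ j\neq P}r_{k-j}-\|\hat y_k\|,\\
\theta_k&=\bar\theta\min\{1,(q_k)_+/\|\xi_k\|\},\\
\Delta_k&=(e^{\mu\theta_k}-1)D_u\xi_k,\\
d_k&=\mathrm{Re}\,\Delta_k,\qquad w'_{k+1}=D_uw'_k+\mathrm{Im}\,\Delta_k .
\end{align*}
Finally, it suspends the damping while a correction is executed:
\begin{align*}
\chi_k&=\min\Big\{1,\ 4\min_{j\in[P]}(-q_{k-j})_+/\|\hat y_k\|\Big\},\\
v_k&=\textstyle\sum_{j=1}^PM_jd_{k-j},\\
u_k&=\thr\big(v_k+\chi_kf_\eps(\hat y_k)\big).
\end{align*}
We set $r_k=\theta_k=0$ if $\xi_k=0$, and $\chi_k=1$ if $\hat y_k=0$.

The request $r_k$ is a Lipschitz function of $\xi_k$, by the bound on the derivative of $\omega$. The quantities $\Delta_k$ and $\chi_kf_\eps(\hat y_k)$ are positively homogeneous functions of $(\xi_k,q_k)$ and $(\hat y_k,\min_j(-q_{k-j})_+)$, respectively. Both are locally Lipschitz away from the origin, and hence Lipschitz. We have therefore defined a Lipschitz $s$-sparse controller.

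Suppose $0\leq k<k'\leq k+P$. Then $q_k$ and $q_{k'}$ cannot both be positive, since each of $r_{k-P}$ and $r_{k'-P}$ would exceed the other. Also, for $k\geq0$, $d_k\neq0$ requires $q_k>0$. For $k\geq P$, it follows that $v_k$ is $1$-sparse, and that $\chi_kf_\eps(\hat y_k)=0$ whenever $v_k\neq0$. So $\thr$ acts as the identity from time $P$ on, for every initial memory. The identities for $E_j$ now give, for $k\geq P$,
\begin{align}
\hat y_{k+1}&=D_\eps\hat y_k+\chi_kH_\eps f_\eps(\hat y_k),\label{eq:y}\\
\xi_{k+1}&=e^{\mu\theta_k}D_u\xi_k+\chi_kH_uf_\eps(\hat y_k).\label{eq:xi}
\end{align}

\subsection{Stability}
By \eqref{eq:y}, $\|\hat y_{k+1}\|=(1+O(\eps))\|\hat y_k\|$. The last term in \eqref{eq:xi} is $O(\eps)\|\hat y_k\|$. Suppose that
\begin{equation}\label{eq:large}
k\geq P,\qquad \xi_k\neq0,\qquad\|\xi_k\|\geq\tfrac12\|\hat y_k\| .
\end{equation}
For small $\eps$, induction on $l=k,\ldots,k+T_1$ shows that the last term in \eqref{eq:xi} at time $l$ is $O(\eps)\|\xi_l\|$, and that
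\begin{equation}\label{eq:growth}
\Lambda^{-1}e^{-\bar\theta}\|\xi_l\|\leq\|\xi_{l+1}\|\leq\Lambda e^{-\theta_l}\|\xi_l\| .
\end{equation}
By \eqref{eq:clock}, we then have $\omega(\xi_{l+1})=\Phi(\omega(\xi_l))+O(\eps)$. Since $\Phi$ is Lipschitz, for small $\eps$,
\begin{equation}\label{eq:shadow}
\|\omega(\xi_{k+j})-\Phi^j(\omega(\xi_k))\|<\eta,\qquad0\leq j\leq T_1 .
\end{equation}
All these estimates are uniform over trajectories.

\emph{Decay of $\hat y$.} Let $k\geq3P$ and $\chi_k<1$. Then $-q_{k-j}<\|\hat y_k\|/4$ for some $j\in[P]$. With $l=k-j-P\geq P$, we get, for small $\eps$,
\[
r_l>\|\hat y_{k-j}\|-\tfrac14\|\hat y_k\|\geq\tfrac12\|\hat y_l\| .
\]
So \eqref{eq:large} holds at time $l$, and $\omega(\xi_l)\in\mathcal U$. By \eqref{eq:shadow} and Lemma~\ref{lem:marker}(i), $r_{l+1}=\cdots=r_{l+n}=0$.

Thus the times $k\geq3P$ with $\chi_k<1$ lie in intervals of $P$ steps whose starting points are more than $n=W+P$ apart. Any $W=2T_0+P$ consecutive times meet at most one such interval, and so contain $T_0$ consecutive times with $\chi_k=1$. By Lemma~\ref{lem:gated}, $\hat y_k$ decays exponentially from time $3P$ on.

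\emph{Decay of $\xi$.} Put $C_1=4(\Lambda e^{\bar\theta})^{T_1}$. Suppose that $k\geq P$ and $\|\xi_k\|>C_1\|\hat y_k\|$. By \eqref{eq:growth}, $\|\hat y_{l'}\|\leq\|\xi_l\|/2$ for all $l,l'\in[k,k+T_1]$.

Apply Lemma~\ref{lem:marker}(ii) to $\Phi^P(\omega(\xi_k))$. By \eqref{eq:shadow}, there is $l\in[k+P,k+P+T)$ with $r_l=\|\xi_l\|$ and $\Phi^{l-k}(\omega(\xi_k))\in\mathcal U$. Visits to $\mathcal U$ are more than $n\geq P$ steps apart, so $r_{l\pm j}=0$ for $j\in[P]$. Hence
\[
q_{l+P}\geq\tfrac12\|\xi_l\|\geq\frac{\|\xi_{l+P}\|}{2\Lambda^P},
\qquad\theta_{l+P}\geq\frac{\bar\theta}{2\Lambda^P}.
\]
Since $l+P<k+T_1$, \eqref{eq:theta} and \eqref{eq:growth} give $\|\xi_{k+T_1}\|\leq\|\xi_k\|/2$.

If instead $\|\xi_k\|\leq C_1\|\hat y_k\|$, then \eqref{eq:xi} gives $\|\xi_{k+T_1}\|\leq C_2\|\hat y_k\|$ for a constant $C_2$. In both cases,
\[
\|\xi_{k+T_1}\|\leq\tfrac12\|\xi_k\|+C_2\|\hat y_k\| ,
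\]
so $\xi_k$ decays exponentially.

For $k\geq3P$, the norm of $(x_k,z_k)$ is at most a constant times the largest value of $\|\xi_l\|+\|\hat y_l\|$ over $k-3P\leq l\leq k$. The first $3P$ steps cost only a constant factor, because the closed loop is Lipschitz. The closed loop is therefore GES.\hfill$\square$

\section{Proof of Theorem~\ref{thm:static}}\label{app:static}
\subsection{Case (a)}
Take $u=f_\eps(y)$, and apply Lemma~\ref{lem:gated} with $W=T_0$ and $\chi_k=1$. The scaling of $y$ does not increase its norm, and $C$ does not depend on $\eps$. Hence $\sup_k\|u_k\|=O(\eps)\|x_0\|$.

\subsection{Case (b)}
By \eqref{eq:split}, we may assume that all eigenvalues of $D$ lie outside the unit circle. We split the plant into small groups and add one group at a time. The new group serves as a clock for the earlier ones.

\emph{Step 1: Decoupling.} Let $\mathcal V_j$ be the smallest $D$-invariant subspace containing $H_1,\ldots,H_j$, with $\mathcal V_0=\{0\}$. Discard the actuators with $\mathcal V_j=\mathcal V_{j-1}$. Extend a basis of $\mathcal V_{j-1}$ to one of $\mathcal V_j$ by $H_j,DH_j,\ldots$. In this basis, $D$ is block upper triangular, and each diagonal block is controllable by its own actuator.

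Multiply the basis vectors of block $j$ by $\delta^j$, and rescale the inputs accordingly. The off-diagonal blocks become $O(\delta)$. By Lemma~\ref{lem:robust}, it suffices to treat the direct sum of the diagonal blocks.

The \emph{type} of a block is the pair of parities of its numbers of eigenvalues in $(1,\infty)$ and in $(-\infty,-1)$, counted with multiplicity. Form groups consisting of one block of type (even, even), or of two blocks of the same type, until at most three blocks remain. Stabilize the remaining blocks by linear feedback, which is $3$-sparse. If none remains, do this for one of the groups. We add the other groups one by one.

\emph{Step 2: A path of gains.} Let $(D_b,H_b)$ be a group. We claim that there is a Lipschitz path of gains $\Gamma_t$, $t\in[0,1]$, with the following properties: $\Gamma_0=0$; the matrix $D_b+H_b\Gamma_1$ has spectral radius less than one; and no $D_b+H_b\Gamma_t$ has zero or a root of unity as an eigenvalue.

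Let $h$ be a column of $H_b$. By Heymann's lemma~\cite{Heymann}, $(D_b+H_bK,h)$ is controllable for some $K$. The controllability determinant is polynomial, so the same holds for $tK$ with $t>0$ arbitrarily small. Move linearly from $0$ to such a gain. The eigenvalues stay outside the unit circle, and both parities stay even.

For a controllable single-input pair, the gain is an affine function of the desired characteristic polynomial. So we can now move the eigenvalues freely, preserving conjugate symmetry. Staying outside the unit circle, merge the real eigenvalues in pairs and move them off the real axis. Then move every conjugate pair to $2e^{\pm\mathrm i}$. Finally, move it radially to $\frac12e^{\pm\mathrm i}$. As $e^{\pm\mathrm i}$ are not roots of unity, this proves the claim.

\emph{Step 3: Adding the group.} Let $(D_a,H_a)$, with state $x_a$, be the part already treated. Let $\kappa$ be its Lipschitz $3$-sparse feedback, with GES constants $C$ and $\rho$. Let $P$ and $K_1,\ldots,K_P$ be given by Lemma~\ref{lem:schedule} for this part.

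For $\tau\in[0,5]$, put $c_j=\min\{1,(\tau-j)_+\}$ and $F_\tau=D_b+H_b\Gamma_{c_4}$. Let $X$ be the product of the unit sphere in the state space of the group, the torus $\R^2/\Z^2$, and $[0,5]$. Define
\[
\Phi(\zeta,\vartheta,\tau)=\Big(\tfrac{F_\tau\zeta}{\|F_\tau\zeta\|},\ \vartheta+(1,\sqrt2)\log\|F_\tau\zeta\|,\ \tau\Big).
\]
This is a bi-Lipschitz homeomorphism of $X$. A point of period $p$ would give $F_\tau^p\zeta=e^t\zeta$ with both $t$ and $\sqrt2\,t$ integers. Then $t=0$, contrary to Step 2. We may thus apply Lemma~\ref{lem:marker}, with an integer $n\geq P$ chosen below.

For a small $\eps>0$ and a state $(x_a,x_b)$, define
\begin{align*}
\tau&=\min\big\{5,\ \eps\,(\log\|x_b\|-\log\|x_a\|)_+\big\},\\
\omega&=\big(x_b/\|x_b\|,\ (1,\sqrt2)\log\|x_b\|,\ \tau\big),\\
\alpha_i&=\psi(\Phi^{1-i}\omega)\ \ (i\in[P]),\qquad\alpha=\textstyle\sum_i\alpha_i .
\end{align*}
At most one $\alpha_i$ is nonzero. The new feedback is
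\begin{align*}
u_a&=(1-c_3)\big(1-c_0\min\{1,2\alpha\}\big)\kappa(x_a)\\
&\qquad+c_1\textstyle\sum_{i=1}^P(2\alpha_i-1)_+K_ix_a,\\
u_b&=\Gamma_{c_4}x_b .
\end{align*}
It extends continuously to the whole space, with $\tau=0$ if $x_b=0$, and $\tau=5$ if $x_a=0\neq x_b$.

If the second term of $u_a$ is nonzero, then $c_0=1$ and $\alpha>1/2$, so the first term vanishes. If $u_b\neq0$, then $c_3=1$, so $u_a$ is $1$-sparse. Since $u_b$ has at most two entries, the feedback is $3$-sparse.

The scalar coefficients in $u_a$ vary only where $\|x_b\|\geq\|x_a\|$. Their gradients are $O(1/\|x_a\|)$ there, and they multiply terms of size $O(\|x_a\|)$. The gain in $u_b$ varies only where $\|x_a\|\leq\|x_b\|\leq e^{5/\eps}\|x_a\|$. Hence, for fixed $\eps$, the feedback is Lipschitz.

\emph{Step 4: Stability.} There is $\Lambda\geq1$, independent of $n$ and $\eps$, such that one step multiplies $\|x_a\|$ by at most $\Lambda$, and multiplies $\|x_b\|$ by a factor in $[\Lambda^{-1},\Lambda]$. Put $R=C(\Lambda/\rho)^P$. Choose $n\geq P$ with $R^{1/n}\rho<1$, which fixes $T$ and $\eta$. Then choose $T_1\geq T+P$ with
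\begin{equation}\label{eq:window}
CR^{T_1/n+2}\rho^{T_1}\leq\tfrac12 .
\end{equation}
We claim that, for small $\eps$, every trajectory satisfies $\|x_{a,T_1}\|\leq\frac12\|x_{a,0}\|$. This is clear if $x_{a,0}=0$ or $x_{b,0}=0$. Otherwise, suppose that it fails. Then
\[
\tfrac12\Lambda^{-T_1}\leq\|x_{a,k}\|/\|x_{a,0}\|\leq\Lambda^{T_1},\qquad0\leq k\leq T_1 .
\]
So $\tau_k$ varies by $O(\eps)$ on this window, uniformly over such trajectories. The points $\omega_{k+1}$ and $\Phi(\omega_k)$ differ only in their last coordinate. For small $\eps$, therefore, $\Phi^{1-i}\omega_k$ is within $\eta$ of $\Phi^{k+1-i}\omega_0$ for all $k\leq T_1$ and $i\in[P]$. Moreover, one of the following cases holds.
\begin{itemize}
\item $\tau_k\leq3$ throughout. By Lemma~\ref{lem:marker}(i), $u_a=\kappa(x_a)$ outside at most $T_1/n+2$ intervals of at most $P$ steps each. Over the window, $\|x_a\|$ is then multiplied by at most the left side of \eqref{eq:window}.
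\item $\tau_k\geq2$ throughout. By Lemma~\ref{lem:marker}(ii), there is $l<T$ such that $\alpha_i=1$ at time $l+i-1$ for every $i\in[P]$. At these times $u_a=K_ix_a$. Thus $x_a$ reaches zero and remains there.
\end{itemize}
Both cases contradict the supposition, which proves the claim.

So $x_a$ decays exponentially. Finally, $x_{b,k+1}=F_5x_{b,k}+d_k$, where $d_k=0$ if $\tau_k=5$, and $\|d_k\|\leq2\Lambda e^{5/\eps}\|x_{a,k}\|$ otherwise. Since $F_5$ has spectral radius less than one, the enlarged closed loop is GES. Induction over the groups proves (b).

\subsection{Case (c)}
By (a) and (b), we may assume that both parts of \eqref{eq:split} are present. Let $f_\eps$ be the $s^*$-sparse feedback from (a) for $y$, and let $F_\eps$ be its closed-loop map. Their Lipschitz constants are $O(\eps)$ and at most $1+O(\eps)$, respectively. Let $\kappa$ be the $3$-sparse feedback from (b) for $(D_u,H_u)$.

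The spectral radius of $D_u^{-1}$ is less than one. For small $\eps$, the series
\[
\Psi(y)=-\sum_{k\geq0}D_u^{-k-1}H_uf_\eps(F_\eps^k(y))
\]
therefore converges and has Lipschitz constant $O(\eps)$. It satisfies $\Psi(F_\eps(y))=D_u\Psi(y)+H_uf_\eps(y)$.

Put $e=w-\Psi(y)$ and $u=f_\eps(y)+\kappa(e)$. This feedback is Lipschitz and $(s^*+3)$-sparse, and it gives
\begin{align*}
y_{k+1}&=F_\eps(y_k)+H_\eps\kappa(e_k),\\
e_{k+1}&=D_ue_k+H_u\kappa(e_k)+O(\eps)\|e_k\| .
\end{align*}
By Lemma~\ref{lem:robust}, $e_k$ decays exponentially for small $\eps$, and then so does $y_k$. The closed loop is GES.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{JM} G. Joseph and C. R. Murthy, ``Controllability of linear dynamical systems under input sparsity constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 2, pp. 924--931, 2021.
\bibitem{Olshevsky} A. Olshevsky, ``Minimal controllability problems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 1, no. 3, pp. 249--258, 2014.
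\bibitem{SJM} C. Sriram, G. Joseph, and C. R. Murthy, ``Stabilizability of linear dynamical systems using sparse control inputs,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{SOJ} M. Siami, A. Olshevsky, and A. Jadbabaie, ``Deterministic and randomized actuator scheduling with guaranteed performance bounds,'' arXiv:1805.00606.
\bibitem{KSJM} K. P. V. S. Kondapi, C. Sriram, G. Joseph, and C. R. Murthy, ``Sparse actuator scheduling for discrete-time linear dynamical systems,'' arXiv:2407.00385.
\bibitem{BJT} L. Ballotta, G. Joseph, and I. R. Thete, ``Pointwise-sparse actuator scheduling for linear systems with controllability guarantee,'' arXiv:2407.12125.
\bibitem{Survey} L. Ballotta \emph{et al.}, ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787.
\bibitem{BJ} L. Ballotta and G. Joseph, ``Minimal actuator selection for linear time invariant systems,'' arXiv:2601.08338.
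\bibitem{CFPT} M. Caponigro, M. Fornasier, B. Piccoli, and E. Tr\'elat, ``Sparse stabilization and control of alignment models,'' arXiv:1210.5739.
\bibitem{CPRT} M. Caponigro, B. Piccoli, F. Rossi, and E. Tr\'elat, ``Sparse Jurdjevic--Quinn stabilization of dissipative systems,'' \emph{Automatica}, vol. 86, 2017.
\bibitem{MSC} C. Maheshwari, S. Srikant, and D. Chatterjee, ``Stabilization under round robin scheduling of control inputs in nonlinear systems,'' arXiv:1905.09507.
\bibitem{Brockett} R. W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983.
\bibitem{Coron} J.-M. Coron, ``A necessary condition for feedback stabilization,'' \emph{Syst. Control Lett.}, vol. 14, 1990.
\bibitem{JSJ} W. Jongeneel, M. Scolamiero, and K. H. Johansson, ``On necessary conditions for feedback stabilizability when the control space is a fiber bundle,'' arXiv:2611.12143.
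\bibitem{LB} W. Lin and C. I. Byrnes, ``Design of discrete-time nonlinear control systems via smooth feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 39, 1994.
\bibitem{Gutman} Y. Gutman, ``Mean dimension and Jaworski-type theorems,'' \emph{Proc. London Math. Soc.}, vol. 111, 2015.
\bibitem{BC} C. Bonatti and S. Crovisier, ``R\'ecurrence et g\'en\'ericit\'e,'' \emph{Invent. Math.}, vol. 158, 2004.
\bibitem{SYC} T. Sauer, J. A. Yorke, and M. Casdagli, ``Embedology,'' \emph{J. Stat. Phys.}, vol. 65, 1991.
\bibitem{JQ} V. Jurdjevic and J. P. Quinn, ``Controllability and stability,'' \emph{J. Differential Equations}, vol. 28, 1978.
\bibitem{Lin} Z. Lin, \emph{Low Gain Feedback}. Springer, 1999.
\bibitem{Wonham} W. M. Wonham, ``On pole assignment in multi-input controllable linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 12, 1967.
\bibitem{ZK} P. P. Zabreiko and M. A. Krasnosel'skii, ``Iterations of operators and fixed points,'' \emph{Dokl. Akad. Nauk SSSR}, vol. 196, 1971.
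\bibitem{Steinlein} H. Steinlein, ``Ein Satz \"uber den Leray--Schauderschen Abbildungsgrad,'' \emph{Math. Z.}, vol. 126, 1972.
\bibitem{Heymann} M. Heymann, ``Comments `On pole assignment in multi-input controllable linear systems','' \emph{IEEE Trans. Autom. Control}, vol. 13, 1968.
\end{thebibliography}

\end{document}
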